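# MARKOV DECISION PROCESSES WITH SAMPLE PATH CONSTRAINTS: THE PRICE OF STATIONARITY WHEN THE LAW OF MOTION IS INEXACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a communicating Markov Decision Process (MDP) with strictly feasible sample-path constraints, stationary policies come arbitrarily close to the optimal average reward. We ask how close they can come if the transition probabilities are known only to within $\delta$ and the constraints must still hold with probability one. For every such MDP, the least loss of a stationary policy is either $O(\delta)$ or of exact order $\delta^{1-1/k}$ for an integer $k\ge2$. A finite sequence of linear programs determines $k$ and constructs a policy that attains this order. Every $k$ occurs. With one constraint, the order is $\sqrt\delta$ precisely when no optimal stationary policy exists. More can be said when the underlying linear program has a unique optimal solution. For one constraint we then identify the leading constant. For any number of constraints, if that solution has $m$ recurrent classes, then $m$ memory states reduce the loss to $O(\delta)$, whereas fewer leave it at order $\sqrt\delta$.

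---

The subject of this paper is the problem of maximizing the long-run average reward

$$R:=\liminf_{T\to\infty}\frac1T\sum_{n=1}^T r(X_n,A_n)\tag{1}$$

of a finite MDP while requiring that, with probability one,

$$\limsup_{T\to\infty}\frac1T\sum_{n=1}^T c^i(X_n,A_n)\le\alpha_i,\qquad i=1,\dots,K.\tag{2}$$

Ross and Varadarajan (1989) showed that for communicating MDPs the value of this problem is that of a Linear Program (LP). They also showed that an optimal stationary policy need not exist, because the LP may divide its time among several recurrent classes. Their remedy is to join the classes by rarely chosen actions, which gives an $\epsilon$-optimal stationary policy for every $\epsilon>0$.

Such a policy meets the constraints through a ratio of small probabilities, and a small error in the law of motion can change that ratio substantially. Joining the classes more strongly protects against errors, but it wastes reward. How much must a stationary policy give up if it is to meet (2) under *every* law of motion within $\delta$ of the nominal one? And how much memory avoids this loss?

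Without constraints there is no such difficulty. When the uncertainty is specified separately for each state and action, pure stationary policies are optimal for the robust average-reward problem (Grand-Clément, Petrik and Vieille 2023). Moreover, a suitable nominally optimal policy loses at most $\delta$ times a bias span (Yang, Chen and Chi 2026, Proposition 2).

With constraints, Altman and Shwartz (1991) and Altman and Gaitsgory (1993) gave conditions under which optimal values and policies depend continuously on the data. Ganguly and Ghosh (2025) observed that Markov policies can be suboptimal in robust constrained problems. Recent work on learning constrained MDPs often avoids the situation of interest here, either by returning a mixture of policies (Wei, Li and Yang 2025) or by assuming that an optimal stationary policy exists (Yu, Baek and Lee 2026, Assumption 2). We know of no earlier determination of the loss due to stationarity, or of the memory needed to remove it.

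We obtain three results.

- The loss of stationary policies is $O(\delta)$ or has one of the orders $\delta^{1/2},\delta^{2/3},\delta^{3/4},\dots$, according to a computable integer that we call the depth (Theorem 1).
- For one constraint and a unique LP solution with two classes, the loss obeys a square-root formula like that for the economic order quantity (Theorem 2).
- For a unique LP solution, the number of memory states needed for a loss of $O(\delta)$ is exactly the number of its recurrent classes (Theorem 3).

The recursion that defines the depth is adapted from Zuleger (2020), who used it to find the polynomial running time of vector addition systems. The idea of superposing its solutions at successive powers of a large parameter is also his. Ajdarów (2025) extended that analysis to probabilistic systems. Those papers concern how long counters can be kept nonnegative by an unrestricted strategy in a known model. Our contribution in Theorem 1 is to show that the recursion also measures the sensitivity of stationary policies to model error.

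Section 1 defines the problem, Section 2 gives an example, and Section 3 collects three lemmas. Sections 4, 5 and 6 prove the three theorems. Section 7 discusses other criteria.

## 1. THE ROBUST SAMPLE-PATH PROBLEM

### 1.1. The Model and Its Linear Program

The state space $S$ is finite, and each state has a finite nonempty set of actions. Let $G$ be the set of state-action pairs and $P_{xay}$ the nominal law of motion. The initial distribution is arbitrary. A stationary policy $f$ chooses action $a$ in state $x$ with probability $f_{xa}$, and its transition matrix is $P(f)$. We assume that the MDP is *communicating*, that is, $P(f)$ is irreducible whenever all $f_{xa}$ are positive.

For vectors $z,s\in\mathbb R^G$, $H\subseteq G$ and $\Gamma\subseteq S$, write

$$z(x):=\sum_a z(x,a),\qquad z(H):=\sum_{(x,a)\in H}z(x,a),\qquad \langle z,s\rangle_\Gamma:=\sum_{x\in\Gamma}\sum_a z(x,a)s(x,a).$$

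We omit the subscript when $\Gamma=S$, and $|\cdot|$ is the $\ell_1$ norm. A *flow* is a vector $z\ge0$ that satisfies

$$\sum_{x,a}z(x,a)P_{xay}=z(y)\qquad\text{for all }y\in S.\tag{3}$$

**Program $Q_0$.** Maximize $\langle z,r\rangle$ over flows $z$ with $|z|=1$ and $\langle z,c^i\rangle\le\alpha_i$ for $i=1,\dots,K$.

Let $t_0$ be its value. We assume throughout that some feasible solution meets all $K$ cost constraints strictly. Define the *surpluses*

$$s^0:=r-t_0,\qquad s^i:=\alpha_i-c^i,\quad i=1,\dots,K.$$

A flow of mass one is optimal for $Q_0$ if and only if $\langle z,s^i\rangle\ge0$ for all $i=0,\dots,K$.

### 1.2. Policies and Losses

A law of motion $P'$ is a *$\delta$-neighbor* of $P$ if $\frac12\sum_y|P'_{xay}-P_{xay}|\le\delta$ for all $(x,a)\in G$.

**Definition 1.** A policy is *$(\delta,\epsilon)$-robust* if, under every $\delta$-neighbor of $P$, almost surely (2) holds and $R\ge t_0-\epsilon$.

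A *policy with $M$ memory states* maintains a variable $Y_n\in\{1,\dots,M\}$. It draws $Y_1$ from a distribution depending on $X_1$, draws $A_n$ from one depending on $(X_n,Y_n)$, and draws $Y_{n+1}$ from one depending on $(X_n,Y_n,A_n,X_{n+1})$. These rules do not depend on $n$. The case $M=1$ gives the stationary policies.

**Definition 2.** The *loss* $L_M(\delta)$ is the infimum of the $\epsilon\ge0$ for which some policy with $M$ memory states is $(\delta,\epsilon)$-robust. We write $L:=L_1$.

Throughout, $\delta>0$ is sufficiently small. Unless stated otherwise, the constants in $O(\cdot)$ depend only on the data of the MDP. We write $u\asymp v$ if $u=O(v)$ and $v=O(u)$.

### 1.3. Components, Biases and Facts

Let $z$ be a nonzero flow. The action probabilities $z(x,a)/z(x)$ define a Markov chain on $\{x:z(x)>0\}$ with a positive invariant measure. This set therefore splits into recurrent classes, which we call the *components* of $z$. The following properties are immediate.

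- The components depend only on the support of $z$.
- No pair in the support leads into or out of a component.
- The restriction $z|_\Gamma$ to a component $\Gamma$ is a flow.
- If a flow $z'$ is supported within the support of $z$, each component of $z'$ lies in a component of $z$.

A flow $Z$ is *positive* if all its entries are positive. It then defines the policy $f[Z]_{xa}:=Z(x,a)/Z(x)$, whose chain is irreducible with state-action frequencies $Z/|Z|$. Mixing a strictly feasible solution with a small multiple of a positive flow, we obtain and fix a positive flow $\mu_0$ with

$$|\mu_0|=1,\qquad\langle\mu_0,s^i\rangle>0,\quad i=1,\dots,K.\tag{4}$$

Let $Z$ be positive and $f=f[Z]$. For every $\psi$ on $S$ with sum zero, the equation

$$Z(x)\,[h(x)-P(f)h(x)]=\psi(x),\qquad x\in S,\tag{5}$$

has a solution $h$, unique up to an additive constant. The *bias* of $s$ is the solution for

$$\psi(x)=\sum_aZ(x,a)[s(x,a)-\gamma],\qquad\gamma:=\langle Z,s\rangle/|Z|.\tag{6}$$

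Its span is $\operatorname{sp}(h):=\max h-\min h$.

We use two standard facts.

**Fact 1** (strong law for martingales). The averages of a bounded martingale difference sequence converge to zero almost surely.

**Fact 2** (Hoffman 1952). Given a consistent finite system of linear equations and inequalities, the distance from any point to its solution set is at most a constant times the largest violation at that point. The constant depends only on the system.

## 2. STATIONARITY AND MEMORY COMPARED

**Example 1.** Let the states and the actions be $0,1,\dots,K$, where action $a$ always leads to state $a$. The reward is 1 for staying in state 0, and is 0 otherwise. Constraint $i$ requires that at least a fraction $1/(K+1)$ of the epochs be spent staying in state $i$. The unique optimal solution of $Q_0$ puts equal mass on the $K+1$ staying actions, so it has $K+1$ components. For $K=1$ this is Example 2 of Ross and Varadarajan.

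Take $K=1$, and let a stationary policy leave states 0 and 1 with probabilities $p$ and $q$. Suppose that an attempt to stay in state 1 in fact fails with probability $\delta$. The fraction of time in state 1 then falls from $p/(p+q)$ to

$$\frac{p}{p+q+\delta(1-q)}.$$

When $p$ and $q$ are comparable, the policy needs a margin of order $\delta/p$, and its switching wastes reward of order $p$. This suggests a loss of order $\sqrt\delta$. Theorem 2 will show that $L(\delta)\sim\sqrt{2\delta}$.

A policy with one bit of memory can record where it intends to be and return there after a failure. Theorem 3 will give $L_2(\delta)=O(\delta)$. No policy achieves a smaller order, since under the law just described a feasible policy must spend a fraction at least $\delta/2$ of the epochs returning to state 1.

## 3. PRELIMINARY RESULTS

The first lemma is a sample-path form of the classical perturbation identity (Schweitzer 1968).

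**Lemma 1.** *Let $Z$ be a positive flow, and let $\gamma$ and $h$ be as in (5)–(6). For a $\delta$-neighbor $P'$, put $\Delta(x,a):=\sum_y(P'_{xay}-P_{xay})h(y)$. Under $P'$ and $f[Z]$, almost surely*

$$\frac1T\sum_{n=1}^T\big[s(X_n,A_n)-\gamma-\Delta(X_n,A_n)\big]\to0.\tag{7}$$

*In particular, every limit point of the averages of $s$ is within $\delta\operatorname{sp}(h)$ of $\gamma$.*

**Proof.** Add $h(X_{n+1})-h(X_n)$ to the $n$th term. By (5)–(6), the result has mean zero given the history up to $X_n$. The added terms telescope, so Fact 1 gives (7). Finally, $|\Delta(x,a)|\le\delta\operatorname{sp}(h)$. ∎

The next lemma allows us to bound a bias one time scale at a time.

**Lemma 2.** *For each nonzero flow $\mu$ there is a constant $b_\mu$ with the following property. Let $Z$ be a positive flow with $Z\ge t\mu$, where $t>0$. Let $\psi$ vanish outside the components of $\mu$ and sum to zero on each of them. Then the solutions of (5) satisfy $\operatorname{sp}(h)\le b_\mu|\psi|/t$.*

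**Proof.** The function $\psi$ is a nonnegative combination, with total coefficient $|\psi|/2$, of functions $1_x-1_y$ with $x$ and $y$ in the same component. By linearity it suffices to treat $\psi=1_x-1_y$. Then $h$ is harmonic off $\{x,y\}$, so $\operatorname{sp}(h)=|h(x)-h(y)|$.

The matrix $\Phi(u,v):=Z(u)P_{uv}(f)$ has the same row and column sums at each state. Multiplying (5) by $h$ and summing therefore gives

$$h(x)-h(y)=\frac12\sum_{u,v}\Phi(u,v)\,[h(u)-h(v)]^2.$$

There is a simple path from $x$ to $y$ along which $\Phi\ge tb$, where $b>0$ depends only on $\mu$. Keeping only this path and applying the Cauchy–Schwarz inequality, we obtain $\operatorname{sp}(h)\ge tb\operatorname{sp}(h)^2/(2|S|)$. ∎

The last lemma records two elementary observations. An *optimal* policy is one that is $(0,0)$-robust.

**Lemma 3.** *Some optimal solution of $Q_0$ has at most $K+1$ components. An optimal stationary policy exists if and only if some optimal solution has one component.*

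**Proof.** Take an optimal solution and reoptimize the weights of its components. This is an LP with $K+1$ constraints besides nonnegativity, so it has an optimal solution with at most $K+1$ positive weights.

Given an optimal stationary policy, the frequencies on any recurrent class that it reaches form an optimal solution with one component. Conversely, given such a solution, follow it on its component and randomize uniformly elsewhere, as Ross and Varadarajan do. Since the MDP is communicating, the component is reached almost surely. ∎

## 4. THE STATIONARY CASE

We define recursively sets of pairs $G_0\supseteq G_1\supseteq\cdots$ and families $\mathcal C_0,\mathcal C_1,\dots$ of sets of states. Along the way, an index $i\in\{0,\dots,K\}$ may receive a *height* $j_i\ge1$. If it never does, we put $j_i=\infty$.

Start with $G_0:=G$ and $\mathcal C_0:=\{S\}$. For $l=1,2,\dots$, let $F_l$ be the cone of flows $z$ that satisfy the following system.

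**System $F_l$**

$$z(x,a)=0\qquad\text{for }(x,a)\notin G_{l-1},\tag{8a}$$

$$\langle z,s^i\rangle\ge0\qquad\text{for }i=0,\dots,K,\tag{8b}$$

$$\langle z,s^i\rangle_\Gamma=0\qquad\text{for all }i\text{ with }j_i<l\text{ and all }\Gamma\in\mathcal C_{l-j_i}.\tag{8c}$$

Let $G_l$ be the union of the supports of the members of $F_l$. Give height $l$ to each index $i$ that has no height yet and for which $\langle z,s^i\rangle=0$ throughout $F_l$. Since $F_l$ is closed under addition, we may choose $\mu_l\in F_l$ with support $G_l$ and

$$\langle\mu_l,s^i\rangle>0\qquad\text{whenever }j_i>l.\tag{9}$$

Let $\mathcal C_l$ be the family of components of $\mu_l$. By (8c) and the definition of height,

$$\langle\mu_l,s^i\rangle_\Gamma=0\qquad\text{whenever }j_i\le l\text{ and }\Gamma\in\mathcal C_{l-j_i}.\tag{10}$$

Summing over $\Gamma$ shows that $\langle\mu_l,s^i\rangle=0$ whenever $j_i\le l$.

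**Definition 3.** The *depth* $k$ is the first $l$ with $F_l=\{0\}$. If there is none, $k=\infty$.

The cone $F_1$ consists of the nonnegative multiples of the optimal solutions of $Q_0$. Hence $j_0=1$ and $k\ge2$. If $k$ is finite, all heights are at most $k$.

**Proposition 1.** *If $k<\infty$, then $L(\delta)=O(\delta^{1-1/k})$. If $k=\infty$, then $L(\delta)=O(\delta)$.*

**Proof.** Suppose first that $k<\infty$. For $N\ge1$ consider the positive flow

$$Z:=\sum_{l=0}^{k-1}N^{l+1}\mu_l.\tag{11}$$

We have $|Z|\asymp N^k$. By (4), (9) and (10),

$$\langle Z,s^0\rangle=O(N),\qquad 0<\langle Z,s^i\rangle\asymp N^{j_i}\quad(i\ge1).\tag{12}$$

We claim that the bias $h^i$ of $s^i$ has span $O(N^{j_i})$. Put $\psi_l(x):=N^{l+1}\sum_a\mu_l(x,a)s^i(x,a)$. The function (6) is the sum of the $\psi_l$ with $l\ge j_i$ and a remainder.

For $l\ge j_i$, equation (10) lets us apply Lemma 2 to $\psi_l$ with $\mu=\mu_{l-j_i}$ and $t=N^{l-j_i+1}$. The resulting span is $O(N^{j_i})$. The remainder has sum zero, and by (12) its norm is $O(N^{j_i})$. Lemma 2 applies to it with $\mu=\mu_0$ and $t=N$. Adding the solutions proves the claim.

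By Lemma 1 there are constants $b,b'>0$ such that, under $f[Z]$ and any $\delta$-neighbor, the lower limit of the averages of $s^i$ is almost surely at least

$$N^{j_i}\,(bN^{-k}-b'\delta),\qquad i\ge1.$$

For $s^0$ it is at least $-O(N^{1-k}+\delta N)$. The choice $N=(b/(b'\delta))^{1/k}$ meets all the constraints and loses $O(\delta^{1-1/k})$.

Now let $k=\infty$. The sets $G_l$ are eventually constant, so we can fix $l$ with $j_i<l$ and $G_{l-j_i}=G_l$ for every finite $j_i$. For $0<\eta\le1$ put

$$Z:=\mu_l+\eta\mu_0.\tag{13}$$

If $j_i$ is finite, then $\langle\mu_l,s^i\rangle_\Gamma=0$ on each component $\Gamma$ of $\mu_l$, and $\langle Z,s^i\rangle=\eta\langle\mu_0,s^i\rangle$. Splitting (6) as before into the term from $\mu_l$ and a remainder of norm $O(\eta)$ gives $\operatorname{sp}(h^i)=O(1)$. If $j_i=\infty$, then $\langle Z,s^i\rangle$ is bounded below by a positive constant, and Lemma 2 gives $\operatorname{sp}(h^i)=O(1/\eta)$.

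For $i\ge1$, Lemma 1 thus gives a lower bound of $b\eta-O(\delta)$ in the first case and $b-O(\delta/\eta)$ in the second, with $b>0$. For $i=0$ the bound is $-O(\eta+\delta)$. Taking $\eta$ to be a large multiple of $\delta$ completes the proof. ∎

For the converse, only $|S|$ neighbors are needed. Put $\beta:=1-\delta$, and for $o\in S$ define the *restart law*

$$P^o_{xay}:=\beta P_{xay}+\delta\,1(y=o).$$

Under $P^o$, any stationary policy $f$ has a single recurrent class. Its state-action frequencies are almost surely $\delta Z_o$, where

$$Z_o(x,a):=\sum_{n\ge0}\beta^n\,[P(f)^n]_{ox}\,f_{xa}.\tag{14}$$

With $\Phi_o(x,y):=Z_o(x)P_{xy}(f)$ we have

$$Z_o(y)=1(y=o)+\beta\sum_x\Phi_o(x,y),\qquad|Z_o|=1/\delta.\tag{15}$$

Hence $Z_o$ violates each equation in (3) by at most 1.

**Proposition 2.** *If $k<\infty$, there is a $b>0$ such that $L(\delta)\ge b\,\delta^{1-1/k}$.*

**Proof.** Let $f$ be stationary and $(\delta,\epsilon)$-robust, and put $N:=\max(1,\epsilon/\delta)$. Define $v^i(o):=\langle Z_o,s^i\rangle$. Robustness under the restart laws gives

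$$v^i(o)\ge-N\qquad\text{for all }i\text{ and }o.\tag{16}$$

By (14), $v^i$ is a discounted value function, so $\sum_af_{xa}s^i(x,a)=v^i(x)-\beta P(f)v^i(x)$. Multiply this by $Z_o(x)$, sum over a set $\Gamma$, and use (15). The transitions within $\Gamma$ cancel, leaving

$$\langle Z_o,s^i\rangle_\Gamma=1(o\in\Gamma)v^i(o)+\beta\sum_{x\notin\Gamma,\,y\in\Gamma}\Phi_o(x,y)v^i(y)-\beta\sum_{x\in\Gamma,\,y\notin\Gamma}\Phi_o(x,y)v^i(y).$$

If $\Gamma\in\mathcal C_p$, no pair in $G_p$ leads into or out of $\Gamma$. Therefore

$$|\langle Z_o,s^i\rangle_\Gamma|\le\big[1+Z_o(G\setminus G_p)\big]\max_y|v^i(y)|,\qquad\Gamma\in\mathcal C_p.\tag{17}$$

We prove by induction on $l=0,\dots,k$ that, simultaneously for all $o$,

$$Z_o(G\setminus G_l)=O(N^l),\qquad |v^i(o)|=O(N^{j_i})\ \text{ if }j_i\le l.\tag{18}$$

This is trivial for $l=0$. Suppose that it holds at all levels below $l$, and substitute $Z_o$ into System $F_l$. The violations are as follows.

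- For (3) they are at most 1.
- For (8a) they are $O(N^{l-1})$, by the induction hypothesis.
- For (8b) they are at most $N$, by (16).
- For (8c) they are $O(N^{l-j_i}N^{j_i})$, by (17) with $p=l-j_i$ and the induction hypothesis.

By Fact 2, $Z_o$ lies within $O(N^l)$ of $F_l$. Every member of $F_l$ vanishes off $G_l$ and has $\langle z,s^i\rangle=0$ when $j_i=l$. This proves (18) at level $l$.

Since $G_k$ is empty, we conclude that $1/\delta=|Z_o|=O(N^k)$. For small $\delta$ this forces $N=\epsilon/\delta$, and the bound follows. ∎

Propositions 1 and 2 together give our first main result.

**Theorem 1.** *Consider a communicating MDP with strictly feasible constraints and depth $k$. If $k<\infty$, then*

$$L(\delta)\asymp\delta^{1-1/k}.$$

*If $k=\infty$, then $L(\delta)=O(\delta)$.*

**Corollary 1.** *If an optimal stationary policy exists, then $k=\infty$. If $Q_0$ has a unique optimal solution and it has more than one component, then $k=2$.*

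**Proof.** In the first case Lemma 3 gives an optimal solution $z$ with one component. Suppose that $z$ belongs to $F_1,\dots,F_{l-1}$. Then $\langle z,s^i\rangle=0$ for $j_i<l$, and $z$ lives on a single member of each earlier family $\mathcal C_p$. Hence $z\in F_l$.

In the second case let $z^0$ be the solution, so that $F_2\subseteq F_1=\{tz^0:t\ge0\}$. If $z^0\in F_2$, then $z^0+tz^0|_\Gamma\in F_1$ for any component $\Gamma$ and small $t>0$. This contradicts uniqueness. ∎

Every depth is possible, even for deterministic MDPs.

**Example 2.** Fix $k\ge2$ and arrange the states $1,\dots,k$ on a line. In each state one may stay or move to an adjacent state. For $l<k$, let $D_l$ consist of the two moves between $l$ and $l+1$. Let $D_k$ consist of the staying action at $k$.

For $i=1,\dots,k-1$, let $c^i$ equal $1$ on $D_{i+1}$, equal $-1$ for staying at $i$, and vanish elsewhere. Put $\alpha_i=0$ and $r=\sum_ic^i-1_{D_1}$. Dividing the time among the staying actions at $1,\dots,k-1$ is strictly feasible.

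Here $t_0=0$, and a flow is in $F_1$ exactly when it avoids $D_1$ and makes every constraint tight. Thus all heights equal 1. We claim that for $1\le l<k$ the set $G_l$ consists of $D_{l+1},\dots,D_k$ and the staying actions at $l,\dots,k-1$, so that

$$\mathcal C_l=\{\{l\},\{l+1,\dots,k\}\}.$$

Let $z_l$ give mass one to each listed set and action, splitting the mass equally between opposite moves. Then $z_1\in F_1$, which proves the claim for $l=1$. Given the claim for $l$, condition (8c) of System $F_{l+1}$ with $i=l$ removes the staying action at $l$ and the set $D_{l+1}$. Nothing else is removed, because $z_{l+1}\in F_{l+1}$ when $l+1<k$. At level $k$ nothing remains. The depth is therefore $k$, and $L(\delta)\asymp\delta^{1-1/k}$.

The following procedure finds a stationary policy that attains the bounds of Theorem 1.

**Step 1.** For $l=1,2,\dots$, maximize each coordinate $z(x,a)$ and each $\langle z,s^i\rangle$ over $\{z\in F_l:|z|\le1\}$. The sum of the maximizers serves as $\mu_l$ and determines $G_l$, $\mathcal C_l$ and the new heights.

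**Step 2.** If $\mu_l=0$, stop with $k=l$. If, for some $p\ge1$, the levels $p+1,\dots,2p$ remove no pair and assign no height, then all later systems coincide with $F_{2p}$; stop with $k=\infty$. One of these must occur, since only finitely many changes are possible.

**Step 3.** Use $f[Z]$, with $Z$ given by (11) or (13) and its parameter chosen as in the proof of Proposition 1.

## 5. A SINGLE CONSTRAINT

In this section $K=1$. By LP duality there is a $\lambda\ge0$ such that

$$\Lambda(z):=-\langle z,s^0+\lambda s^1\rangle\ge0\qquad\text{for every flow }z.$$

By (8b), $\Lambda(\mu_1)=0$. If a flow $z$ is supported in $G_1$, then $\mu_1-tz$ is a flow for small $t>0$, and so $\Lambda(z)=0$ as well.

**Proposition 3.** *If an optimal stationary policy exists, then $L(\delta)=O(\delta)$. Otherwise $\lambda>0$ and $L(\delta)\asymp\sqrt\delta$.*

**Proof.** The first statement follows from Corollary 1 and Theorem 1. For the second, Lemma 3 says that no nonzero member of $F_1$ has a single component.

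If $\lambda=0$, every component of $\mu_1$ has zero surplus $s^0$, and some component has nonnegative surplus $s^1$. This is a contradiction. Hence $\lambda>0$, which implies $j_1=1$.

Suppose that $z\in F_2$ is nonzero on some $\Gamma\in\mathcal C_1$. Then $\langle z,s^1\rangle_\Gamma=0$. No component of $z$ has zero surplus $s^1$, for its restriction would belong to $F_1$. Thus $z$ has components inside $\Gamma$ with surpluses of both signs. Adding a suitable nonnegative multiple of one of these restrictions to $\mu_1|_\Gamma$ gives a flow with the single component $\Gamma$ and zero surplus $s^1$. This flow belongs to $F_1$, again a contradiction. Hence $k=2$. ∎

For the rest of the section, suppose that $Q_0$ has a unique optimal solution $z^0$ and that no optimal stationary policy exists. By Lemma 3, $z^0$ has two components $\Gamma_1,\Gamma_2$. Let $w_1,w_2$ be their masses and $r_1,r_2$ their average rewards. If $r_1=r_2$, each component alone would be optimal, so we may take $r_1>r_2$. Put

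$$g:=w_1w_2(r_1-r_2).$$

Then $\langle z^0,s^0\rangle_{\Gamma_1}=g$ and $\langle z^0,s^1\rangle_{\Gamma_1}=-g/\lambda$. On $\Gamma_2$ the signs are reversed.

For a positive flow $z$, let $q(y)$ be the probability under $f[z]$ of reaching $\Gamma_2$ before $\Gamma_1$ from $y$, with $q=0$ on $\Gamma_1$ and $q=1$ on $\Gamma_2$. Define

$$J(z):=\sum_{x\in\Gamma_1}\sum_{a,y}z(x,a)P_{xay}\,q(y),\qquad \rho:=\inf_{z\text{ positive}}\frac{\Lambda(z)}{J(z)}.$$

When $|z|=1$, $J(z)$ is the long-run number of round trips between the two classes per epoch. Thus $\rho$ is the least Lagrangian cost of a round trip under stationary control. Both $\Lambda$ and $J$ are homogeneous of degree one. Neither changes when a nonnegative multiple of $z^0|_{\Gamma_1}$ or $z^0|_{\Gamma_2}$ is added to $z$.

Fix $x_1\in\Gamma_1$ and $x_2\in\Gamma_2$.

**Lemma 4.** *Let $z$ be a positive flow of mass one with $|z-z^0|=O(\sqrt\delta)$, and suppose that the biases $h^0,h^1$ of $s^0,s^1$ have span $O(1/\sqrt\delta)$. Then each bias varies by $O(1)$ on each of $\Gamma_1,\Gamma_2$, and*

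$$h^0(x_1)-h^0(x_2)=\frac g{J(z)}+O(1),\qquad h^1(x_2)-h^1(x_1)=\frac g{\lambda J(z)}+O(1).\tag{19}$$

*The constants depend on those in the hypotheses.*

**Proof.** Let $\bar P$ be the irreducible matrix that $z^0$ defines on $\Gamma_p$. The corresponding rows of $P(f[z])$ differ from those of $\bar P$ by $O(\sqrt\delta)$. Hence $h^i-\bar Ph^i=O(1)$ on $\Gamma_p$, which gives the first assertion.

Run the chain of $f[z]$ in equilibrium for all integer times. Let $\chi_n=1$ if its latest visit to $\Gamma_1\cup\Gamma_2$, up to and including time $n$, was to $\Gamma_1$, and let $\chi_n=0$ otherwise. By stationarity,

$$E\big[\chi_0\,(h^i(X_0)-h^i(X_1))\big]=E\big[(\chi_1-\chi_0)\,h^i(X_1)\big].$$

By the Markov property and (5)–(6), the left side is $\langle z^0,s^i\rangle_{\Gamma_1}+O(\sqrt\delta)$. On the right, $\chi_1-\chi_0$ equals $1$ only when $X_1\in\Gamma_1$ and equals $-1$ only when $X_1\in\Gamma_2$. Each of these values has probability $J(z)\le z(G\setminus G_1)=O(\sqrt\delta)$. Thus

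$$J(z)\,[h^i(x_1)-h^i(x_2)]=\langle z^0,s^i\rangle_{\Gamma_1}+O(\sqrt\delta).$$

The bound on the span now implies $1/J(z)=O(1/\sqrt\delta)$, and division gives (19). ∎

**Proposition 4.** $L(\delta)\ge2\sqrt{g\rho\delta}-O(\delta)$.

**Proof.** By Proposition 3 we need only consider a $(\delta,\epsilon)$-robust stationary $f$ with $\epsilon=O(\sqrt\delta)$. The restart frequencies $z_o:=\delta Z_o$ are continuous in $f$. We may therefore replace $f$ by a policy with all probabilities positive for which

$$\langle z_o,s^0\rangle\ge-\epsilon-\delta,\qquad\langle z_o,s^1\rangle\ge-\delta\qquad\text{for all }o.\tag{20}$$

Fact 2, applied to the system whose only solution is $z^0$, gives $|z_o-z^0|=O(\sqrt\delta)$. Let $z$ be the frequencies of $f$ under $P$. By (14), $z=\sum_oz(o)z_o$, so $|z-z^0|=O(\sqrt\delta)$ too.

Let $\sigma$ be the number of steps needed to hit $x_1$ under $P(f)$. From (14), $z_o(x_1)=E_o[\beta^\sigma]\,z_{x_1}(x_1)$, and hence $E_o[1-\beta^\sigma]=O(\sqrt\delta)$. By Markov's inequality there is a constant $b$ such that $\sigma\le b/\sqrt\delta$ with probability at least $1/2$ from every initial state. Thus $E_o[\sigma]=O(1/\sqrt\delta)$. Since $h^i(o)-h^i(x_1)$ is the expected sum of $s^i-\langle z,s^i\rangle$ before time $\sigma$, Lemma 4 applies.

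For the law $P^o$, equation (7) and Lemma 4 give

$$\begin{aligned}\langle z_o,s^i\rangle&=\langle z,s^i\rangle+\delta\Big[h^i(o)-\sum_{x,a,y}z_o(x,a)P_{xay}h^i(y)\Big]\\&=\langle z,s^i\rangle+\delta\big[h^i(o)-w_1h^i(x_1)-w_2h^i(x_2)\big]+O(\delta).\end{aligned}$$

Substituting (19), we obtain

$$\langle z_{x_2},s^0\rangle=\langle z,s^0\rangle-\frac{\delta w_1g}{J(z)}+O(\delta),\qquad \lambda\langle z_{x_1},s^1\rangle=\lambda\langle z,s^1\rangle-\frac{\delta w_2g}{J(z)}+O(\delta).$$

Adding these equations and using (20),

$$\epsilon+O(\delta)\ge\Lambda(z)+\frac{\delta g}{J(z)}\ge\rho J(z)+\frac{\delta g}{J(z)}\ge2\sqrt{g\rho\delta}.\qquad∎$$

**Proposition 5.** $\limsup_{\delta\downarrow0}L(\delta)/\sqrt\delta\le2\sqrt{g\rho}$.

**Proof.** Fix a positive flow $\nu$ and $\kappa>0$; constants may depend on both. By adding a multiple of $z^0|_{\Gamma_1}$ or $z^0|_{\Gamma_2}$, we can arrange that

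$$\lambda\langle\nu,s^1\rangle=w_2g/J(\nu)+\kappa$$

without changing $\Lambda(\nu)$ or $J(\nu)$. Let $z$ be $z^0+\sqrt\delta\,\nu$, normalized to mass one. Then $J(z)=\sqrt\delta\,J(\nu)+O(\delta)$.

By Lemma 2 with $\mu=\nu$, the bias of any fixed function has span $O(1/\sqrt\delta)$. So Lemma 4 applies. Lemma 1, applied to indicator functions, also shows that under any $\delta$-neighbor all limit points of the frequencies are almost surely within $O(\sqrt\delta)$ of $z^0$.

Outside $\Gamma_1\cup\Gamma_2$ the policy $f[z]$ equals $f[\nu]$, so the expected time to reach this set under $P$ is $O(1)$. Consequently, up to $O(1)$, the bias $h^0$ is largest on $\Gamma_1$ and smallest on $\Gamma_2$, and the reverse holds for $h^1$. Their spans are therefore given by (19).

Consider the term $\Delta$ in (7) for $h^0$. It is always at least $-\delta\operatorname{sp}(h^0)$. For a pair in $G_1$ whose state is in $\Gamma_2$, it is at least $-O(\delta)$, because any probability that the neighbor removes is removed from $\Gamma_2$. The other pairs have total frequency $w_1+O(\sqrt\delta)$. Hence the lower limit of the averages of $s^0$ is at least

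$$\sqrt\delta\Big[\langle\nu,s^0\rangle-\frac{w_1g}{J(\nu)}\Big]-O(\delta)=-\sqrt\delta\Big[\Lambda(\nu)+\frac g{J(\nu)}+\kappa\Big]-O(\delta).$$

In the same way, the lower limit for $\lambda s^1$ is at least

$$\sqrt\delta\Big[\lambda\langle\nu,s^1\rangle-\frac{w_2g}{J(\nu)}\Big]-O(\delta)=\kappa\sqrt\delta-O(\delta),$$

which is positive for small $\delta$. Thus $\limsup L(\delta)/\sqrt\delta\le\Lambda(\nu)+g/J(\nu)+\kappa$. Now let $\kappa\downarrow0$, minimize over positive multiples of $\nu$, and take the infimum over $\nu$. ∎

The two propositions give the square-root formula.

**Theorem 2.** *Suppose that $K=1$, that $Q_0$ has a unique optimal solution, and that no optimal stationary policy exists. Then $\rho>0$ and*

$$L(\delta)\sim2\sqrt{w_1w_2(r_1-r_2)\,\rho\,\delta}\qquad\text{as }\delta\downarrow0.$$

The positivity of $\rho$ follows from Propositions 3 and 5. In Example 1 with $K=1$, we have $w_1=w_2=1/2$ and $r_1-r_2=\lambda=1$. Each of the two moves in a round trip has Lagrangian cost 1. So $\rho=2$ and $L(\delta)\sim\sqrt{2\delta}$.

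## 6. POLICIES WITH MEMORY

We return to an arbitrary number of constraints. The upper bound uses time sharing among stationary policies, an idea found in Ross (1989) and Altman and Shwartz (1993).

**Proposition 6.** *If $Q_0$ has an optimal solution with $m$ components, then $L_m(\delta)=O(\delta)$.*

**Proof.** Write the solution as $z^0=\sum_{p=1}^mw_pz_p$, where each $z_p$ is a flow of mass one with one component. For $0<\eta\le1/2$, put $\zeta_p:=(1-\eta)z_p+\eta\mu_0$. Fix $i$, and let $h_p$ be the bias of $s^i$ under $f[\zeta_p]$, normalized to have minimum zero.

The function (6) for $\zeta_p$ is

$$(1-\eta)\sum_az_p(x,a)\big[s^i(x,a)-\langle z_p,s^i\rangle\big]$$

plus a remainder with sum zero and norm $O(\eta)$. Apply Lemma 2 to the first part with $\mu=z_p$, $t=1/2$, and to the remainder with $\mu=\mu_0$, $t=\eta$. This gives $h_p=O(1)$, uniformly in $\eta$.

Use $f[\zeta_p]$ when the memory equals $p$. After each epoch, independently of everything else, redraw the memory from $(w_1,\dots,w_m)$ with probability $\delta$. Under any $\delta$-neighbor, the variable

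$$s^i(X_n,A_n)-\langle\zeta_{Y_n},s^i\rangle+h_{Y_{n+1}}(X_{n+1})-h_{Y_n}(X_n)$$

has conditional mean $O(\delta)$ given the history up to $(X_n,Y_n)$. The memory is an irreducible Markov chain with equilibrium $(w_p)$. By Fact 1, all limit points of the averages of $s^i$ are almost surely within $O(\delta)$ of

$$(1-\eta)\langle z^0,s^i\rangle+\eta\langle\mu_0,s^i\rangle.$$

In view of (4), it suffices to let $\eta$ be a large multiple of $\delta$. ∎

The converse is less direct, since the law of motion cannot depend on the memory and the policy may react to unexpected transitions. The idea is that $M$ memory states can compensate for disturbances in only $M-1$ directions, while the masses of $m$ classes can move in $m-1$ directions.

**Proposition 7.** *Suppose that $Q_0$ has a unique optimal solution $z^0$, with $m$ components. If $M<m$, there is a $b>0$ such that $L_M(\delta)\ge b\sqrt\delta$.*

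**Proof.** Let the components be $\Gamma_1,\dots,\Gamma_m$, with masses $w_1,\dots,w_m$. Take a $(\delta,\epsilon)$-robust policy with $M$ memory states. We may assume that $\delta\le\epsilon\le\sqrt\delta$. Fix a state $o$, and for $\tau\in(0,\delta)^G$ define the $\delta$-neighbor

$$P^\tau_{xay}:=(1-\tau_{xa})P_{xay}+\tau_{xa}1(y=o).$$

Under $P^\tau$, the pair $\Xi_n:=(X_n,Y_n)$ is a Markov chain whose transition graph does not depend on $\tau$. Fix a recurrent class $W$ that is reached with positive probability. It contains at least one and at most $M$ points of the form $(o,\cdot)$.

Let $z^\tau$ be the equilibrium state-action frequencies on $W$. By robustness and the ergodic theorem, $\langle z^\tau,s^i\rangle\ge-\epsilon$ for all $i$. Also, $z^\tau$ violates (3) by at most $\delta$. Fact 2 and uniqueness give

$$|z^\tau-z^0|=O(\epsilon)\qquad\text{for all }\tau.\tag{21}$$

*Choice of the neighbor.* By Cramer's rule, each entry of $z^\tau$ is a rational function of $\tau$, without poles in the cube, whose degree is bounded in terms of $|S|M$. Along a line parallel to a coordinate axis it therefore has a bounded number of monotone pieces. By (21), its total variation along that line is $O(\epsilon)$. Hence the average over the cube of the sum of the absolute values of all the partial derivatives is $O(\epsilon/\delta)$. We can thus fix a point $\tau$ at which

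$$|\partial z^\tau/\partial\tau_{xa}|=O(\epsilon/\delta)\qquad\text{for all }(x,a).\tag{22}$$

Let $\Pi$ be the transition matrix on $W$ at this point and $\pi$ its equilibrium vector. Expectations below refer to this chain in equilibrium.

*Choice of a test function.* For $\theta\in\mathbb R^m$ with $\sum_pw_p\theta_p=0$, let $\phi$ equal $\theta_p$ on $\Gamma_p$ and zero on the other states. Put $\gamma:=E[\phi(X_0)]$ and solve

$$h-\Pi h=\phi-\gamma\qquad\text{on }W.\tag{23}$$

Differences of values of $h$ are linear in $\theta$. Requiring $h$ to be constant on the points $(o,\cdot)$ of $W$ imposes at most $M-1$ linear conditions on a space of dimension $m-1\ge M$. We can therefore choose $\theta$ and the additive constant in $h$ so that

$$\max_p|\theta_p|=1,\qquad h(o,\cdot)=0.$$

By (21), $\gamma=O(\epsilon)$.

*The increments of $h$ are small.* Hold $\phi$ fixed and differentiate $\pi=\pi\Pi$ with respect to $\tau_{xa}$. Together with (23), this gives $\partial\gamma/\partial\tau_{xa}=\pi(\partial\Pi/\partial\tau_{xa})h$. Transitions into $o$ contribute nothing to the right side, and for $y\ne o$ we have $\partial P^\tau_{xay}/\partial\tau_{xa}=-P^\tau_{xay}/(1-\tau_{xa})$. Therefore, by (22),

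$$E\big[1(X_0=x,A_0=a)\,h(\Xi_1)\big]=-(1-\tau_{xa})\frac{\partial\gamma}{\partial\tau_{xa}}=O(\epsilon/\delta).$$

Using stationarity and then (23) twice, we obtain

$$\begin{aligned}\tfrac12E\big[(h(\Xi_0)-h(\Xi_1))^2\big]&=E\big[(\phi(X_0)-\gamma)\,h(\Xi_0)\big]\\&=E\big[(\phi(X_0)-\gamma)^2\big]+E\big[(\phi(X_0)-\gamma)\,h(\Xi_1)\big]=O(\epsilon/\delta).\end{aligned}\tag{24}$$

*The increments of $h$ cannot be too small.* Choose $p$ with $|\theta_p|=1$. By (21) and (23),

$$E\big[1(X_0\in\Gamma_p)\,(h(\Xi_0)-h(\Xi_1))\big]=\theta_pw_p+O(\epsilon).\tag{25}$$

We bound the left side by a cycle argument familiar from the theory of nonreversible chains (see Komorowski, Landim and Olla 2012). The joint distribution of $(\Xi_0,\Xi_1)$ is a circulation, so it is a nonnegative combination of simple cycles, each of length at most $|S|M$. A cycle whose states lie all inside or all outside $\Gamma_p$ contributes zero to (25).

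Every other cycle contains a step that leaves $\Gamma_p$. The equilibrium probability of such a step is at most $z^\tau(G\setminus G_1)+\delta=O(\epsilon)$. These cycles therefore account for total probability $O(\epsilon)$. By the Cauchy–Schwarz inequality and (24), the left side of (25) is

$$O\big(\sqrt{\epsilon}\,\sqrt{\epsilon/\delta}\big)=O(\epsilon/\sqrt\delta).$$

Hence $\min_pw_p=O(\epsilon/\sqrt\delta)$, as required. ∎

Since $L_M\le L=O(\sqrt\delta)$ by Theorem 1, Lemma 3 and Propositions 6 and 7 give the following.

**Theorem 3.** *For every communicating MDP with $K$ strictly feasible constraints, $L_{K+1}(\delta)=O(\delta)$. If $Q_0$ has a unique optimal solution, with $m$ components, then*

$$L_M(\delta)\asymp\sqrt\delta\quad\text{for }M<m,\qquad L_M(\delta)=O(\delta)\quad\text{for }M\ge m.$$

**Remark.** Example 1 has $m=K+1$, so the number $K+1$ cannot be reduced. The uniqueness assumption holds for every reward vector outside a finite union of hyperplanes.

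## 7. DISCUSSION AND CONCLUSION

When the law of motion is exact, the absence of an optimal stationary policy costs an arbitrarily small amount. When it is inexact, the cost can be much larger than the error in the model. For a unique LP solution, the number of recurrent classes determines both whether this happens and how much memory prevents it.

### 7.1. Errors That Change Over Time

The upper bounds use the neighboring law only through one-step conditional expectations. They remain valid if an adversary picks a new $\delta$-neighbor at each epoch after observing the past. The lower bounds use only fixed laws. All three theorems, including the constant in Theorem 2, therefore hold in this stronger model as well.

### 7.2. The Expectation and Discounted Criteria

Propositions 2 and 4 use only the restart laws, under which the long-run averages of a stationary policy are almost surely constant. Conversely, a sample-path guarantee implies the corresponding guarantee in expectation, by Fatou's lemma. Hence Theorems 1 and 2 also hold when (1) and (2) are replaced by averages of expected rewards and costs.

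By (14), the averages under $P^o$ are the normalized discounted values from state $o$, with discount factor $1-\delta$. Theorem 1 thus applies also to a problem with no uncertainty. It gives the order of the least $\epsilon\ge0$ for which one stationary policy, from every initial state, has normalized discounted costs at most $\alpha_i$ and normalized discounted reward at least $t_0-\epsilon$.

We have not determined the order of $L_M$ for $1<M\le K$ when $Q_0$ has several optimal solutions. Nor have we given an efficient method for computing $\rho$.
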